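\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Grad}{\mathrm{Grad}}
\newcommand{\Diff}{\mathrm{Diff}}

\begin{document}
\title{Cross-Layer Effects Determine the Minimax Rate of Hierarchical Federated Learning with Stragglers in Every Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Hu, Xu and Xiong analyzed blockchain-based hierarchical federated learning in which both devices and edge servers may straggle. After $T$ global rounds, their bound on the average squared gradient is $O(T^{-1/2})$ plus a term that does not decay. We determine the best possible bound, up to a constant factor, for smooth non-convex losses, non-IID data and stochastic gradients. The result holds for a hierarchy of any fixed depth with stragglers in every layer. It is attained by a new aggregation method, \textit{HieRelay}, and no randomized algorithm does better. The rate contains two effects that cannot be seen one layer at a time. When no single edge server can stand in for the others, the speedups from edge rounds and from local steps add and do not multiply. Moreover, a fraction $\rho$ of straggling devices limits the contribution of edge aggregation to order $\ln(1/\rho)$, even when the bias they cause is negligible. For exact gradients, we also derive the schedule of least latency in this regime.
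\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that stay on the devices \cite{mcmahan}. Hierarchical FL (HFL) places edge servers between the devices and the global aggregator \cite{liu,demyst}. A device takes $H$ local steps per edge round, and $K$ edge rounds form one of $T$ global rounds. In the blockchain-based version (BHFL) of Wang, Hu, Xu and Xiong \cite{source}, the global aggregator is a leader elected by the edge servers.

Both devices and edge servers can miss their deadlines. The HieAvg method of \cite{source} extrapolates the missing models of these stragglers from earlier submissions. Its main guarantee \cite[Theorem 2]{source} is an $O(T^{-1/2})$ term plus a term that does not decay with $T$. The second term involves constants that describe the trajectory of the algorithm. No lower bound is given, so the theorem does not say how much stragglers must cost or how much edge rounds can help.

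Other work settles parts of this question. With full participation, MTGC \cite{mtgc} attains a linear speedup in the noise term, but its bound is at least of order $1/T$ however large $K$ and $H$ are. With a single layer, the limiting error caused by stragglers is known \cite{su}, and there are lower bounds on communication \cite{patel}. These results do not describe how the layers interact.

We find the minimax rate, including this interaction. Consider $N$ edge servers, exact gradients, $L$-smooth losses and initial gap $\Delta$. Let $\zeta_1,\rho_1$ be the gradient dissimilarity and the straggler fraction among edge servers, and let $\zeta_2,\rho_2$ be those among the devices of one server. If $N\zeta_1^2\ge L\Delta/T$, the best achievable value of $\E\|\nabla F\|^2$ has the order of the smaller of $L\Delta$ and
\begin{equation}\label{intro}
\rho_1\zeta_1^2+\rho_2\zeta_2^2+
\frac{L\Delta}{T\,\min\Big\{HK,\ \ \ln\big(e+\frac{L\Delta}{T\zeta_1^2}\big),\ \ \min\big\{K,\ln\frac1{\rho_2}\big\}+\ln\big(e+\frac{L\Delta}{T\zeta_2^2}\big)\Big\}} .
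\end{equation}
The last entry of the minimum is the cross-layer effect: conditions among the devices limit the progress made between two \emph{global} aggregations. Our contributions are as follows.
\begin{itemize}
\item We design HieRelay and bound its error for any depth, with stochastic gradients and any straggler pattern fixed in advance. It needs neither the cold boot nor the trajectory assumptions of \cite{source}.
\item We prove a matching lower bound for all randomized algorithms, with no logarithmic gap. The main ingredient is a construction in which a small error in a lower layer grows until it blocks a node in a higher layer.
\item We show that a cold boot cannot remove the error floor, and we optimize the latency over all algorithms and schedules in the setting of \eqref{intro}.
\end{itemize}

Section \ref{system} gives the model and Section \ref{method} the algorithm. Section \ref{conv} states the convergence results, which Section \ref{lat} applies to latency. Section \ref{related} reviews earlier work and Section \ref{conc} concludes. The proofs are in the appendices.

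\section{Blockchain-based Hierarchical Federated Learning}\label{system}
\subsection{System Overview}
The system is a tree with layers $0,\dots,D$. The root is the leader and the leaves are the devices. Every node in layer $l-1$ has $N_l\ge2$ children, so a node in layer $l$ has $P_l=N_{l+1}\cdots N_D$ devices under it, with $P_D=1$. We treat the blockchain as a reliable store for the state of the root.

Time consists of $T_{D+1}$ \emph{slots}, and a device can compute one stochastic gradient per slot. For each $l$, time is divided into $T_l$ equal \emph{layer-$l$ rounds}, where $T_0=1$, $T_1\ge2$ and $T_l$ divides $T_{l+1}$. A node in layer $l\ge1$ hears from its parent at the start of each layer-$l$ round and reports at its end. The architecture of \cite{source} is
\begin{equation}\label{two}
D=2,\qquad (N_1,N_2)=(N,J),\qquad (T_1,T_2,T_3)=(T,KT,HKT).
\end{equation}

\subsection{Hierarchical Federated Learning}
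Each device $u$ has a loss $F_u:\R^d\to\R$. The loss of any other node is the mean of the losses of its children, and $F$ is the loss of the root. Training starts at $0$ and seeks a point $\hat w$ with small $\E\|\nabla F(\hat w)\|^2$.

\subsection{Stragglers}
In each layer-$l$ round, at most $\rho_lN_l$ children of each parent are stragglers, and the others are \emph{on time}. Here $\rho_lN_l$ is an integer and $\rho_l\le2/5$. The pattern is fixed before training, unknown to the algorithm, and otherwise arbitrary. It may contain both temporary and permanent stragglers. A node is \emph{active} when it and all its ancestors are on time, and only active devices answer queries. Our lower bounds use only permanent stragglers, so accepting late answers would not affect them.

\subsection{Admissible Algorithms}
We use the graph oracle model of \cite{graph}. The \emph{past} of a query by device $u$ contains the earlier responses of $u$. It also contains the responses of each other device $u'$ from earlier layer-$l$ rounds, where $l$ is the first layer in which the paths from the root to $u$ and $u'$ differ. This relation is transitive. A query may be any measurable function of its past and of shared randomness. The past of the output consists of all responses. This covers every protocol on the tree, with unlimited memory and message size. We will use the following consequence.
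\begin{quote}
(P) For every $l$, each response in the past of a query comes from an earlier layer-$l$ round or from under the same layer-$l$ node.
\end{quote}

\section{Hierarchical Relaying Aggregation Method}\label{method}
HieRelay chooses a layer $c$, whose nodes are called \emph{workers}. The workers update the model. Nodes under them average gradients, and nodes above them relay the state of one child.

\subsection{Basic Aggregation Methods of HieRelay}
\subsubsection{Relaying}
At the start of a layer-$l$ round with $1\le l\le c$, each active parent sends its state to its children. Each on-time child continues the computation separately. At the end of the round, the parent adopts the state of a uniformly random on-time child. The root therefore ends with the result of a single run, whose worker changes over time.

\subsubsection{Gradient Averaging}
A \emph{window} is a sequence of consecutive layer-$(c+1)$ rounds within one layer-$c$ round. In a window, a worker computes $\Grad(w)$ as follows. In each slot, the active devices under it sample a gradient at $w$, and each node averages the vectors of its on-time children. The worker then averages over the slots.

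In the \emph{plain mode}, each layer-$(c+1)$ round is a window, and the worker takes the step $w\leftarrow w-\eta\,\Grad(w)$.

\subsection{Straggler Mitigation of HieRelay}
Stragglers give different workers different biases, and non-convexity can amplify these differences exponentially. The \emph{anchored mode} replaces them by one common bias.

It uses a second estimator, $\Diff(w,x)$. The slots of a window are grouped into consecutive pairs, and an unpaired slot is dropped. A device samples a gradient at $w$ in the first slot of a pair and at $x$ in the second, and it reports the difference. The differences are averaged as above, with a child counted for a pair only if it is on time in both slots.

\begin{algorithm}[h]
\caption{Anchored Mode of HieRelay}
\begin{algorithmic}[1]
\REQUIRE layers $1\le a\le c\le D$ and an integer $h\ge1$
\STATE $w\leftarrow0$; place $h$ disjoint windows of $\lfloor T_{c+1}/(hT_c)\rfloor$ layer-$(c+1)$ rounds in each layer-$c$ round
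\FOR{each of the $\lfloor T_a/2\rfloor$ pairs of consecutive layer-$a$ rounds}
\STATE $x\leftarrow w$; $g\leftarrow\Grad(x)$, using the first window of the first round
\FOR{each of the $m=hT_c/T_a$ windows of the second round}
\STATE $w\leftarrow w-\big(g+\Diff(w,x)\big)/L$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In both modes, $\hat w$ is uniform among the points from which a step is taken. Its index is drawn in advance, and the point is stored in the relayed state. Thus $\E\|\nabla F(\hat w)\|^2$ is an average over the iterates, as in \cite{source}.

\section{Convergence Analysis of HieRelay-based BHFL}\label{conv}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $D$.

\subsection{Assumptions}
\begin{assum}[Smoothness]
Every device loss has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.
\end{assum}
\begin{assum}[Bounded variance]
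1) Stochastic gradients are unbiased, have variance at most $\sigma^2$ and use independent seeds. 2) For every node $v$ in layer $l-1$ and every $w$,
\[
\frac1{N_l}\sum_{u\text{ child of }v}\|\nabla F_u(w)-\nabla F_v(w)\|^2\le\zeta_l^2 .
\]
\end{assum}
Part 2 is the standard form, at a common point $w$, of Assumption 2.2 in \cite{source}, whose $\delta''$ and $\delta'$ correspond to $\zeta_1$ and $\zeta_2$. Part 1 makes the sampling noise explicit. Assumptions 2.1 and 2.3 of \cite{source}, on weight differences and estimated weights, are not used.

The \emph{minimax error} is $\cE=\sup_d\inf\sup\E\|\nabla F(\hat w)\|^2$. The infimum is over admissible algorithms, which may know all parameters. The inner supremum is over losses, oracles and straggler patterns.

\subsection{Convergence of HieRelay}
Define
\[
A_l=\frac{L\Delta}{T_l},\qquad
\nu_l^2=\frac{\sigma^2T_l}{P_lT_{D+1}},\qquad
S_l=\sqrt{\frac{L\Delta\sigma^2}{P_lT_{D+1}}},\qquad
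\Lambda_a(u)=\ln\Big(e+\frac{A_a}{u}\Big),
\]
with $1/0=\infty$. Here $\nu_l^2$ is the variance of the mean of all samples under one layer-$l$ node in one round. The term $S_l$ is the statistical error when only one such node is used. For $1\le a\le D$, put
\begin{equation}\label{M}
M_a=\min\Big\{\min_{a\le b\le D}\Big[\frac{T_b}{T_a}+\Lambda_a(\zeta_b^2+\nu_b^2)\Big],\ \ \min_{a<b\le D}\Big[\ln\frac1{\rho_b}+\Lambda_a(\zeta_b^2)\Big]\Big\},
\end{equation}
where an empty minimum is $\infty$. It measures the number of useful gradient steps in one layer-$a$ round. Its entries with $b>a$ are the cross-layer terms. The rate is
\begin{equation}\label{R}
\cR=A_{D+1}+S_0+\sum_{a=1}^D\Big(\rho_a\zeta_a^2+\min\Big\{N_a\zeta_a^2+S_a,\ \frac{A_a}{M_a}\Big\}\Big).
\end{equation}

We first bound the errors of the two estimators.
\begin{lemma}\label{est}
Let $u$ be an active worker in a window of $s$ slots, with $s\ge2$ for $\Diff$. For fixed $w$ and $x$, both estimators have variance $\lesssim\sigma^2/(P_cs)$, and
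\begin{align*}
\|\E\,\Grad(w)-\nabla F_u(w)\|&\lesssim\sum_{b>c}\sqrt{\rho_b}\,\zeta_b,\\
\|\E\,\Diff(w,x)-\nabla F_u(w)+\nabla F_u(x)\|&\lesssim\sum_{b>c}\min\{\zeta_b,\ \rho_bL\|w-x\|\}.
\end{align*}
\end{lemma}

The parameters are chosen as follows. Let $a$ be the first layer with $A_a/M_a<N_a\zeta_a^2+S_a$, or $a=D+1$ if there is none. For $a\le D$, put $m^*=\min\{M_a/20,\ T_{D+1}/(4T_a)\}$. Let $m_0$ be a large constant depending only on $D$.
\begin{itemize}
\item If $a=D+1$ or $m^*<m_0$, use the plain mode with $c=a-1$ and $\eta=\min\{1,A_a/S_{a-1}\}/L$.
\item Otherwise use the anchored mode, with $c$ the largest layer such that $T_c\le m^*T_a$, and $h=\lfloor m^*T_a/T_c\rfloor$.
\end{itemize}

\begin{theorem}\label{upper}
Under Assumptions 1 and 2, HieRelay satisfies $\E\|\nabla F(\hat w)\|^2\lesssim\cR$ for every straggler pattern.
\end{theorem}

For the architecture \eqref{two}, the theorem implies the simpler bound
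\[
\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{NJHKT}}+\rho_1\zeta_1^2+\rho_2\zeta_2^2 .
\]
In contrast to \cite[Theorem 2]{source}, the $T^{-1/2}$ term contains no dissimilarity and has the full linear speedup. The floor depends only on the problem. The complete rate \eqref{R} can also be much smaller than $L\Delta/T$, which the bound of \cite{mtgc} cannot.

\subsection{Optimality of HieRelay}
The next lemma collects the limits imposed by time, noise and missing data.
\begin{lemma}\label{basic}
We have $\cE\gtrsim A_{D+1}$, $\cE\gtrsim\min\{A_l,S_l\}$ for $0\le l\le D$, and $\cE\gtrsim\min\{L\Delta,\rho_l\zeta_l^2\}$ for $1\le l\le D$.
\end{lemma}
The interaction of the layers is the subject of the main lemma.
\begin{lemma}\label{cross}
For $1\le a\le D$, we have $\cE\gtrsim\min\{N_a\zeta_a^2,\ A_a/M_a\}$.
\end{lemma}

\begin{theorem}\label{main}
Under Assumptions 1 and 2, for all values of the parameters,
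\[
\cE\asymp\min\{L\Delta,\ \cR\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{upper} and $\|\nabla F(0)\|^2\le2L\Delta$. Since $M_a\ge1$,
\[
\min\{N_a\zeta_a^2+S_a,A_a/M_a\}\le\min\{N_a\zeta_a^2,A_a/M_a\}+\min\{S_a,A_a\}.
\]
By Lemmas \ref{basic} and \ref{cross}, each of the $2D+2$ terms of \eqref{R}, truncated at $L\Delta=A_0$, is $\lesssim\cE$.
\end{proof}

\begin{corollary}\label{cor}
For the architecture \eqref{two} with $\sigma=0$ and $N\zeta_1^2\ge L\Delta/T$, the error $\cE$ has the order of the smaller of $L\Delta$ and \eqref{intro}.
\end{corollary}
\begin{proof}
The minimum for $a=1$ in \eqref{R} is $A_1/M_1$. Also $KM_2\ge K+\Lambda_1(\zeta_2^2)\ge M_1$, so $A_2/M_2\le A_1/M_1$.
\end{proof}

The cross-layer terms can dominate all others. Take $\sigma=\rho_1=0$, $J=5$, $\zeta_1^2=A_1/N$ and $\zeta_2^2=A_1e^{-n}$ with $n\ge1$, and let $N,H\to\infty$. If the entries with $b>a$ were deleted from \eqref{M}, the rate would be $O(A_1e^{-n})$. The true rate is
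\[
\frac{A_1}{n+\min\{K,\ln(1/\rho_2)\}} .
\]
With one straggler per server, it stays at order $A_1/n$ for every $K$, although the floor $\rho_2\zeta_2^2$ is exponentially smaller.

A large $N$ is needed in this example. If $A_a/M_a\le N_a\zeta_a^2+S_a$, then $A_a/(\zeta_a^2+\nu_a^2)\le4N_aM_a^2$, so a finite $M_a$ satisfies $M_a\lesssim\ln N_a$. Thus either one node can stand in for its siblings, or all the work under that layer gains at most a logarithmic factor over $A_a$.

The straggler terms of Theorem \ref{main} use nodes that are absent from the start, whereas HieAvg begins with a cold boot in which all nodes report. A floor independent of $T$ remains in that case, however the history is used.
\begin{proposition}\label{cold}
If there are no stragglers in the first $n_0$ slots, where $n_0$ is a whole number of global rounds, the minimax error is still $\gtrsim\rho_l\min\{\zeta_l^2,\ L\Delta/(n_0+1)\}$ for every $l$.
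\end{proposition}

\section{Latency Optimization of BHFL}\label{lat}
\subsection{Latency Model}
Consider \eqref{two}. Let a local step take time $t_p$, an edge aggregation $t_e$, and a global aggregation, including consensus, $t_g$. The latency is $\mathcal L=T(t_g+Kt_e+KHt_p)$. Running consensus in parallel with training, as in \cite{source}, changes it by at most a factor of two.

\subsection{Latency Optimization}
Fix a target error $\epsilon^2$ and put
\[
\lambda_l=\ln(e+\epsilon^2/\zeta_l^2),\qquad
H^*=\lceil\min\{\lambda_1,\lambda_2\}\rceil,\qquad
K^*=\lceil\min\{\lambda_1,\ln(1/\rho_2)\}\rceil .
\]
\begin{corollary}\label{latency}
Let $\sigma=0$ and $C(\rho_1\zeta_1^2+\rho_2\zeta_2^2)\le\epsilon^2\le\min\{N\zeta_1^2,L\Delta/\lambda_1\}/C$, for a large absolute constant $C$. The least latency among all $(T,K,H)$ with $\cE\le\epsilon^2$ has the order of
\[
\frac{L\Delta}{\epsilon^2}\Big(t_p+\min\Big\{\frac{t_g+t_e}{H^*},\ t_e+\frac{t_g}{K^*}\Big\}\Big).
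\]
This order is attained with $(K,H)=(1,H^*)$ or $(K,H)=(K^*,1)$.
\end{corollary}
In this regime, combining several edge rounds with several local steps gains at most a constant factor over the better of the two.

\section{Related Work}\label{related}
Liu \textit{et al.} \cite{liu} and J. Wang \textit{et al.} \cite{demyst} analyze hierarchical model averaging. Fang \textit{et al.} \cite{mtgc} remove the dependence on dissimilarity under full participation, using a step size $O(1/(HKL))$. These works prove upper bounds for particular algorithms. When all $\rho_l=0$, our rate is $O(A_1+S_0)$ whatever the dissimilarities, so its order never exceeds that of \cite{mtgc}.

For stragglers in one layer, Gu \textit{et al.} \cite{mifa} reuse stored updates and converge without a floor, under bounds on the length of each absence. Su \textit{et al.} \cite{su} allow permanent absence and find the floor $\rho(\zeta^2+\sigma^2)$. Their adversary sees the samples and ours does not, which explains their extra term $\rho\sigma^2$. Our floor $\rho_l\zeta_l^2$ is proved by the two-point argument used there and in \cite{bucket}.

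For communication in one layer, Patel \textit{et al.} \cite{patel} give non-convex lower bounds for zero-respecting algorithms, and Tovmasyan \textit{et al.} \cite{sharp} analyze SCAFFOLD under Hessian similarity. For identical data, the choice between one machine and many is characterized up to logarithms in \cite{minmax} for convex losses and in \cite{fragile} for non-convex losses. The terms $A_{D+1}$ and $S_0$ are the classical bounds of \cite{carmon,arjevani}. We know of no earlier bound with the cross-layer entries of \eqref{M}.

Several of our tools are borrowed. The anchor is the control variate of SVRG and SCAFFOLD \cite{svrg,scaffold}. Keeping the model of one random client appears in \cite{bvr,patel}. The comparison with a centralized trajectory, at exponential cost, follows \cite{adaptive,liu}. The lower bounds start from the chain, random rotation and soft projection of Carmon \textit{et al.} \cite{carmon}. Switching off a term by later coordinates is adapted from \cite{arjevani}, and dividing a chain between nodes by parity is from \cite{as}.

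\section{Conclusion}\label{conc}
We determined the minimax rate of non-convex HFL with stragglers in every layer and gave a method that attains it. Dissimilarity, noise and stragglers in a lower layer all limit the progress between aggregations in a higher layer. The result is a worst-case statement over dimensions, and its constants depend on the depth. HieRelay is tuned with the problem parameters, and we have not evaluated it experimentally. We leave open the exact rate when absences have bounded length or when the straggler pattern reacts to the samples.

\appendices
\section{Proof of the Upper Bound}
\subsection{Proof of Lemma \ref{est}}
For each slot or pair, a node in layer $b-1$ omits at most $2\rho_bN_b\le4N_b/5$ children. The device weights are therefore deterministic, sum to one and are at most $5^D/P_c$. Independence gives the variance bound.

Suppose vectors $v_1,\dots,v_{N_b}$ have mean zero and at most $2\rho_bN_b$ are omitted. The mean of the others has norm at most
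\[
\frac5{N_b}\sum_{i\text{ omitted}}\|v_i\|\le\min\Big\{5\sqrt{2\rho_b}\Big(\frac1{N_b}\sum_i\|v_i\|^2\Big)^{1/2},\ 10\rho_b\max_i\|v_i\|\Big\}.
\]
The centered gradients of the children have root mean square at most $\zeta_b$. Their centered gradient differences have root mean square at most $2\zeta_b$ and norm at most $2L\|w-x\|$. Summing the errors over the layers $b>c$ proves both bias bounds. \qed

\subsection{Proof of Theorem \ref{upper}}
The straggler pattern is fixed, so we may draw each relay choice at the start of its round and follow only the retained run. Put $B^2=\sum_{l<a}N_l\zeta_l^2+\sum_l\rho_l\zeta_l^2$. The choice of $a$ gives $B^2+S_{a-1}\le\cR$. Every node $v$ in layer $a-1$ satisfies
\begin{equation}\label{unif}
\sup_w\|\nabla F_v(w)-\nabla F(w)\|\le\sum_{l<a}\sqrt{N_l}\,\zeta_l\lesssim B .
\end{equation}
If $\eta\le1/L$ and $\hat g$ has mean $\bar g$ and variance $V$, smoothness gives
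\begin{equation}\label{descent}
\E F(w-\eta\hat g)\le F(w)-\frac\eta2\|\nabla F(w)\|^2+\frac\eta2\|\bar g-\nabla F(w)\|^2+\frac{L\eta^2}2V .
\end{equation}

\textbf{Plain mode.} There are $T_a$ steps. By Lemma \ref{est} and \eqref{unif}, each has bias $\lesssim B$ and variance $\lesssim S_{a-1}^2/A_a$. Summing \eqref{descent} gives $\E\|\nabla F(\hat w)\|^2\lesssim A_a+S_{a-1}+B^2$. Since $a=D+1$ or $m^*<m_0$, we have $A_a\lesssim\cR$.

\textbf{Anchored mode.} Write $A=A_a$. Here $M_a$ is finite, because $M_a=\infty$ would force $N_a\zeta_a^2+S_a=0$. The parameter choice gives $a\le c\le D$, $m^*/2\le m\le m^*$ and $hT_c<T_{c+1}$. Each window thus has at least $T_{D+1}/(2hT_c)\ge2$ slots, and the estimators have variance $\lesssim m\nu_c^2$.

Let $\mu=e^{-M_a/4}\le e^{-5m}$. For $a\le b\le c$ we have $T_b/T_a\le M_a/2$. Hence \eqref{M} implies
\begin{equation}\label{small}
\zeta_b^2+\nu_b^2\le2\mu^2A\quad(a\le b\le c),\qquad\quad
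\rho_b\le\mu\ \text{ or }\ \zeta_b^2\le2\mu^2A\quad(b>c).
\end{equation}
Consider a layer-$a$ round run under the node $v$ of layer $a-1$, and let $u$ be the worker in one of its windows. Each relay choice is uniform on at least $3/5$ of the children. So for every point $y$ independent of the choices made under $v$ in this round,
\begin{equation}\label{worker}
\E\|\nabla F_u(y)-\nabla F_v(y)\|^2\lesssim\sum_{b=a}^c\zeta_b^2\lesssim\mu^2A .
\end{equation}

Fix a pair of rounds and put $\beta=\|g-\nabla F(x)\|+2\sum_{l<a}\sqrt{N_l}\zeta_l$. Lemma \ref{est} and \eqref{unif}, \eqref{small}, \eqref{worker} give
\begin{equation}\label{anchor}
\E\beta^2\lesssim B^2+m\mu^2A\le B^2+A/m .
\end{equation}
Condition on the run up to the second round and on the node $v$ of that round. Let $\Phi(w)=F_v(w)+\langle g-\nabla F_v(x),w\rangle$. Then $\|\nabla\Phi-\nabla F\|\le\beta$ everywhere. Define
\[
y_0=x,\qquad y_{k+1}=y_k-\nabla\Phi(y_k)/L,\qquad X=\sum_{k<m}\|\nabla F(y_k)\|^2,\qquad Z^2=A+X+\beta^2 .
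\]
These quantities are fixed under the conditioning. By \eqref{descent} and smoothness,
\begin{equation}\label{ref}
L\big(F(y_m)-F(x)\big)\le-\frac X2+\frac{m\beta^2}2,\qquad L\|y_k-x\|\le2mZ,\qquad\|\nabla F(y_m)\|\le3Z .
\end{equation}

Let $x_0=x,\dots,x_m$ be the actual iterates and $e_k=L(\E\|x_k-y_k\|^2)^{1/2}$. If $u$ is the worker at step $k$, then $g+\Diff(x_k,x)-\nabla\Phi(y_k)$ is the sum of three vectors:
\begin{itemize}
\item $\nabla F_u(x_k)-\nabla F_u(y_k)$, with root mean square at most $e_k$;
\item $\nabla(F_u-F_v)(y_k)-\nabla(F_u-F_v)(x)$, with root mean square $\lesssim\mu\sqrt A$ by \eqref{worker};
\item the error of $\Diff$, with root mean square $\lesssim\mu(\sqrt{mA}+e_k+mZ)$ by Lemma \ref{est}, \eqref{small} and \eqref{ref}.
\end{itemize}
For large $m_0$, it follows that $e_{k+1}\le3e_k+C\mu mZ$, with $C$ depending only on $D$. Therefore $e_k\le C3^me^{-5m}mZ\le Z/(16m)$ for all $k\le m$. Smoothness now gives $L\,\E[F(x_m)-F(y_m)]\le3Ze_m+e_m^2/2\le Z^2/4$. Combining this with \eqref{ref}, we obtain
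\[
X\le4L\big(F(x)-\E F(x_m)\big)+A+3m\beta^2,\qquad
\sum_{k<m}\E\|\nabla F(x_k)\|^2\le2X+2\sum_{k<m}e_k^2\le3X+A+\beta^2 .
\]
Take expectations, sum over the $\lfloor T_a/2\rfloor\ge T_a/3$ pairs, and use \eqref{anchor}. This yields
\[
\E\|\nabla F(\hat w)\|^2\lesssim A/m+B^2\lesssim A_a/M_a+A_{D+1}+B^2\lesssim\cR .
\]
\qed

\section{Tools and Basic Lower Bounds}
\subsection{The Chain}
Fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$. Put
\[
\chi(u)=1-\phi(u/2),\qquad\kappa(u)=\int_0^u\big(1-\phi(|v|)\big)\,dv .
\]
Thus $\chi=1$ for $u\le2$ and $\chi=0$ for $u\ge4$. Also $|\kappa|\le2$, and $\kappa(u)=u$ on $[-1,1]$. With $z_0=1$, define
\[
\psi(u,v)=\phi(-2u)\big(2-\kappa(v)\big)-\phi(2u)\big(2+\kappa(v)\big),\qquad G(z)=\sum_{j=0}^{n-1}\psi(z_j,z_{j+1}).
\]
We call $\psi(z_j,z_{j+1})$ \emph{link} $j$. \emph{Level} $j$ consists of $z_j$ and any further variables attached to it. Four facts will be used.
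\begin{itemize}
\item[(F1)] $\psi$ and its derivatives of each order are bounded, and $\psi=0$ for $|u|\le1/2$. Each first partial derivative vanishes when its own argument exceeds $2$ in absolute value.
\item[(F2)] If $|z_n|<1$, the first $j$ with $|z_j|<1$ satisfies $\partial_jG\le-1$. Indeed, $\partial_u\psi\le0$ everywhere, and $\partial_v\psi=-1$ when $|v|\le1\le|u|$.
\item[(F3)] If $Q\ge0$ and $\|\nabla^2Q\|\le C$ everywhere, then $\|\nabla Q\|^2\le2CQ$. Hence the gradient and Hessian of $\chi(Q)$ are bounded in terms of $C$.
\item[(F4)] If the $j$th term of a sum depends only on levels $j$ and $j+1$ and has Hessian norm at most $C$, the sum has Hessian norm at most $2C$.
\end{itemize}

\subsection{Reduction to Linear Spans}
A \emph{template} is an instance on some $\R^{d_0}$, with smooth device losses whose gradients are bounded, together with a straggler pattern. Denote its parameters by $L'\ge1$, $\Delta'$, $\zeta_l'$, $\sigma'$ and its global loss by $\bar f$. An \emph{$r_0$-span run} is a run in which each query, and the output, lies within distance $r_0$ of the linear span of the responses in its past.

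\begin{lemma}\label{reduce}
Let $r_0>0$. Suppose that, with probability at least $1/2$ over the oracle seeds, the output $x$ of every $r_0$-span run satisfies
\begin{equation}\label{large}
\|\nabla\bar f(x)+x/2\|\ge1/4 .
\end{equation}
Then $\cE\ge\epsilon^2/64$ whenever $C\epsilon^2L'\Delta'\le L\Delta$, $\epsilon\sigma'\le\sigma$ and $\epsilon\zeta_l'\le\zeta_l$ for all $l$. Here $C$ is absolute.
\end{lemma}
\begin{proof}
Let $f_u$ be the device losses, $R=2+2\max_u\sup\|\nabla f_u\|$, and $\pi(w)=R\kappa(\|w\|/R)\,w/\|w\|$. The map $\pi$ is the identity on the ball of radius $R$. It satisfies $\|\pi\|\le2R$, its Jacobian has norm at most $1$, and its second derivative is $O(1/R)$ in every dimension. For a uniformly random $U\in\R^{d\times d_0}$ with orthonormal columns, put
\[
\tilde f_u(w)=f_u(U^\top\pi(w))+\|w\|^2/4,
\]
and transform the oracles by the chain rule. The new losses are $CL'$-smooth, and the bounds $\Delta',\zeta_l',\sigma'$ still hold. Let $\tilde f$ be the new global loss. If $\|w\|\ge R$, then $\|\nabla\tilde f(w)\|\ge1$. Otherwise $U^\top\nabla\tilde f(w)=\nabla\bar f(x)+x/2$ for $x=U^\top\pi(w)$. So \eqref{large} at this $x$ implies $\|\nabla\tilde f(w)\|\ge1/4$.

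We claim that for large $d$, for every algorithm and all fixed seeds, the points $U^\top\pi(w)$ form an $r_0$-span run with probability at least $1/2$. Fix a query or the output $w_k$, and list the queries in its past in time order as $w_1,\dots,w_{k-1}$. By transitivity, each is determined by the earlier responses in the list. Put $v_i=\pi(w_i)$ and $x_i=U^\top v_i$. Let $g_i$ be the template response at $x_i$, and let $V_i=\mathrm{span}\{v_{i'},Ug_{i'}:i'<i\}$.

Reveal $x_1,Ug_1,x_2,Ug_2,\dots$ in turn. Just before $x_i$ is revealed, $v_i$ is determined, and the conditional law of $U$ is invariant under $U\mapsto OU$ for every orthogonal $O$ fixing $V_i$ pointwise. This follows by induction. Such an $O$ that also fixes $v_i$ leaves $x_i$ unchanged. The point $x_i$ determines $g_i$. Finally, the map $U\mapsto Ug_i$ commutes with $O$, so conditioning on its value preserves invariance under the stabilizer of that value.

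Let $o_i$ be the normalized component of $v_i$ orthogonal to $V_i$, or $0$ if $v_i\in V_i$. The nonzero $o_i$ are orthonormal, and invariance gives $\E\|U^\top o_i\|^2\le d_0/(d-2i)$. Put $\delta^2=\sum_{i\le k}\|U^\top o_i\|^2$. We can write $v_k=Ux'+o$, with $x'\in\mathrm{span}\{g_i:i<k\}$ and $o\in\mathrm{span}\{o_i:i\le k\}$. Then $\|U^\top o\|\le\delta\|o\|$. The vectors $v_k$ and $o$ have the same component orthogonal to the range of $U$, so $(1-\delta^2)\|o\|^2\le4R^2$. For $\delta<1$ this gives
\[
\|x_k-x'\|=\|U^\top o\|\le2R\delta/\sqrt{1-\delta^2}.
\]
Since $\E\delta^2\to0$ as $d\to\infty$, uniformly over algorithms, Markov's inequality and a union bound prove the claim.

Hence $\E\|\nabla\tilde f(\hat w)\|^2\ge1/64$, and the same holds for some fixed $U$. The losses $F_u(w)=(CL'\epsilon^2/L)\,\tilde f_u\big(Lw/(CL'\epsilon)\big)$ have gradients scaled by $\epsilon$ and satisfy Assumptions 1 and 2.
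\end{proof}

In our noisy templates, a seed $\xi$ is uniform on the $2p$ signed coordinate vectors of $\R^p$. We take $p$ so large that, with probability at least $1/2$, all seeds in the run use distinct coordinates. We always work on this event.

\subsection{Proof of Lemma \ref{basic}}
Attach a vector $y_j\in\R^p$ to each level $j\ge1$, and let $y_0=0$. There are no stragglers, and every device holds
\[
f=\sum_{j=0}^{n-1}\chi(\|y_j\|)\,\psi(z_j,z_{j+1})+C_0\sum_{j=1}^n\big(\|y_j\|-\kappa(\|y_j\|)\big),\qquad C_0=1+\sup|\chi'|\sup|\psi| .
\]
Then $L'\lesssim1$ and $\Delta'\lesssim n$. The part of $\nabla f$ in any one level has norm at most an absolute constant $C_1$. If some $\|y_j\|\ge2$, the derivative of $f$ along $y_j/\|y_j\|$ is at least $1$. Otherwise $\nabla_zf=\nabla G$. With (F2), this proves \eqref{large} whenever $|z_n|<1$.

The \emph{height} of a response is the last level in which the true gradient is nonzero, or $0$ if there is none. The oracle adds $\tau\xi$ to the $y$-part of that level, where $\tau=\sigma/\epsilon$. Put $q=\lfloor\tau^2/(20C_1)^2\rfloor$ and $r_0=1/10$.

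Suppose that the past of a query has no height above $j\ge1$ and at most $q$ responses of height $j$. A linear combination with coefficient vector $\alpha$ on those responses satisfies
\[
|z_j|\le C_1\sqrt q\,\|\alpha\|\le\tau\|\alpha\|/20,\qquad\|y_j\|\ge(\tau-C_1\sqrt q)\|\alpha\|\ge19|z_j| .
\]
So at the query, either $|z_j|<1/2$ or $\|y_j\|>4$. In both cases link $j$ vanishes nearby. All later terms vanish as well, so the response has height at most $j$.

It follows that each slot raises the maximum height by at most one. Taking $n=T_{D+1}+1$ in Lemma \ref{reduce} gives $\cE\gtrsim A_{D+1}$.

It also follows that a response of height above $j$ has more than $q$ responses of height $j$ in its past. To see this, apply the previous argument to the earliest response of height above $j$ among it and its past. One layer-$l$ node receives $P_lT_{D+1}/T_l$ responses per round. By (P), each layer-$l$ round therefore raises the maximum height by at most $1+P_lT_{D+1}/(T_l(q+1))$. So for $\sigma>0$, level $n$ is never reached for some $n\lesssim T_l+P_lT_{D+1}\epsilon^2/\sigma^2$. Lemma \ref{reduce} applies when $\epsilon^2$ is a small constant times $\min\{A_l,S_l\}$.

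For the floor, let $d=1$ and $\epsilon^2=\min\{L\Delta,\rho_l\zeta_l^2\}>0$. In each sibling group of layer $l$, let $\rho_lN_l$ nodes straggle permanently. The devices under them hold $Lw^2/2\pm\epsilon w/\rho_l$, with a common sign, and all other devices hold $Lw^2/2$. Then $F(w)=Lw^2/2\pm\epsilon w$, its gap is $\epsilon^2/(2L)$, and the squared dissimilarity is at most $\epsilon^2/\rho_l$. The output is independent of the sign, so $\E|F'(\hat w)|^2\ge\epsilon^2$ for one of the signs. \qed

\subsection{Proof of Proposition \ref{cold}}
Let $n=n_0+1$ and $r_0=1/10$, with exact gradients. In each sibling group of layer $l$, let $\rho_lN_l$ nodes hold $G+(1/\rho_l-1)\psi(z_{n-1},z_n)$ and leave after slot $n_0$. The others hold $G-\psi(z_{n-1},z_n)$. Each device holds the loss of its layer-$l$ ancestor. Then $\bar f=G$, $\Delta'\lesssim n$, and $L',\zeta_l'^2\lesssim1/\rho_l$.

A response in slot $s$ is supported on the first $s$ coordinates. After slot $n_0$, no active loss depends on $z_n$. So the output has $|z_n|\le r_0$, and (F2) and Lemma \ref{reduce} give the result. \qed

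\section{Proof of Lemma \ref{cross}}
We cut the chain into one block per layer-$a$ round. In a block, node $i$ of layer $a$ sees each chain direction tilted towards a direction private to $i$. The tilt doubles at every level. At the end of the block it is large enough to identify $i$, and the next link is removed from the loss of $i$ alone. This costs only $O(1/N_a)$ in mean squared dissimilarity. The node could escape by undoing the tilts one level at a time. We arrange that, in the first levels of a block, each such step takes a full layer-$b$ round or needs a straggler.

\subsection{The Construction}
Fix integers $K'\ge0$ and $\lambda\ge1$, and a small absolute constant $\theta_*\le1/8$. Put
\[
m=K'+\lambda,\qquad\theta_k=\theta_*2^{k-m},\qquad\theta=\theta_{K'},\qquad n=(m+1)T_a+1 .
\]
Identify the levels $1,\dots,n-1$, in order, with the pairs $j=(t,k)$. Here $1\le t\le T_a$ is the \emph{block} and $0\le k\le m$ is the \emph{position}. Number the siblings in layer $a$ by $i$ modulo $N_a$.

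For $k\ge1$, attach to level $j$ a vector $y_{ij}\in\R^{1+p}$ for each $i$. Its first coordinate is $s_{ij}$, and the others are called \emph{spare}. Define
\begin{align*}
\tilde z_{ij}&=z_j+3\theta_k^2\,\kappa\big(s_{ij}/(3\theta_k)\big),&
g_{ij}&=\phi(64\|y_{ij}\|/\theta_k),\\
Y_j&=4^{k-m}\sum_i\phi(128\|y_{ij}\|/\theta_k),&
\omega_{ij}&=\chi(Y_j)\,g_{ij}.
\end{align*}
For $k=0$, put $\tilde z_{ij}=z_j$ and $g_{ij}=\omega_{ij}=0$. For all $k$, let $\beta_{ij}=\phi(8|\tilde z_{ij}|)$ and
\[
\tilde\psi_{ij}=\begin{cases}
\psi\big(z_j,\ z_{j+1}+\theta_1\kappa(s_{i,j+1})\big),&k=0,\\
\psi(\tilde z_{ij},\tilde z_{i,j+1}),&0<k<m,\\
0,&k=m,
\end{cases}
\qquad\qquad\delta_{ij}=\tilde\psi_{ij}-\psi(z_j,z_{j+1}).
\]
Since $|\tilde z_{ij}-z_j|\le6\theta_*^2<1/4$, (F1) shows that $\delta_{ij}$ and its derivatives vanish unless $\beta_{ij}=1$.

For coefficients $\gamma=(\gamma_0,\dots,\gamma_{K'})$, define
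\begin{align*}
f&=G+\sum_{j=(t,k):\,k<m}\ \sum_i\omega_{ij}\delta_{ij},\\
h_i&=\sum_t\chi\Big(\sum_{t'\ge t}q_{t'}\Big)\,\omega_{i,(t,m)}\delta_{i,(t,m)},&
q_t&=\sum_i\omega_{i,(t,m)}\beta_{i,(t,m)},\\
e_{i,\gamma}&=\sum_t\chi\Big(\sum_{t'\ge t}q_{it'}\Big)\sum_{k=0}^{K'}\gamma_k\big(1-g_{i,(t,k)}\big)\delta_{i,(t,k)},&
q_{it}&=\sum_{k=0}^{K'}2^{k-K'}\beta_{i,(t,k)} .
\end{align*}
The common part $f$ passes the tilt from each level to the next. The term $h_i$ removes the last link for node $i$. The term $e_{i,\gamma}$ forces the tilted link at each position with $\gamma_k=1$. A device under a layer-$a$ node numbered $i$ holds
\[
f_{i,\gamma}=f+h_i-h_{i+1}+e_{i,\gamma},
\]
where $\gamma$ will depend on its ancestor in a layer $b\ge a$. We set $\gamma_k=0$ for $k>K'$.

\subsection{Smoothness and Dissimilarity}
The cutoffs in $h_i$ and $e_{i,\gamma}$ make the following bounds independent of the number of blocks.
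\begin{lemma}\label{local}
For each $t$, let $Q_t\ge0$ and $(B_{it})_i$ be smooth functions of one group of variables, with disjoint groups for different $t$. Suppose each has Hessian norm $O(1)$ and, for some $\alpha\le1$,
\[
\sum_i|B_{it}|\lesssim\alpha Q_t,\qquad\sum_i\|\nabla B_{it}\|^2\lesssim\alpha^2Q_t .
\]
Then $B_i=\sum_t\chi(\sum_{t'\ge t}Q_{t'})B_{it}$ satisfies $|B_i|\lesssim1$, $\sum_i\|\nabla B_i\|^2\lesssim\alpha^2$ and $\|\nabla^2B_i\|\lesssim1$.
\end{lemma}
\begin{proof}
By (F3), the cutoff $\chi_t$ of the $t$th term has gradient and Hessian $O(1)$. At a given point, only indices with $\sum_{t'\ge t}Q_{t'}<4$ contribute, and their $Q_t$ sum to less than $4$. Over these indices, $\sum_{i,t}|B_{it}|\lesssim\alpha$ and $\sum_{i,t}\|\nabla B_{it}\|^2\lesssim\alpha^2$.

Apply the product rule. The first sum bounds all terms in which $B_{it}$ is not differentiated. The vectors $\nabla B_{it}$ are orthogonal for different $t$, so the second sum bounds $\sum_t\chi_t\nabla B_{it}$ and $\sum_t\nabla B_{it}\nabla\chi_t^\top$. The remaining matrix $\sum_t\chi_t\nabla^2B_{it}$ is block diagonal.
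\end{proof}

\begin{lemma}\label{bounds}
For small $\theta_*$, we have $|\partial_{z_j}(f-G)|\le1/8$ for all $j$. If all $|\gamma_k|\le2$, then $f_{i,\gamma}$ has a bounded gradient, and
\[
|f_{i,\gamma}|\lesssim n,\qquad\|\nabla^2f_{i,\gamma}\|\lesssim1,\qquad\sum_i\|\nabla h_i\|^2\lesssim1,\qquad\|\nabla e_{i,\gamma}\|\lesssim\theta .
\]
If also $K'=0$, then $\|\nabla^2e_{i,\gamma}\|\lesssim\theta$.
\end{lemma}
\begin{proof}
Let $0<k<m$. Write $\delta_{ij}$ as the integral of $\nabla\psi$ along the segment from $(z_j,z_{j+1})$ to $(\tilde z_{ij},\tilde z_{i,j+1})$. This shows that $g_{ij}\delta_{ij}$ and $(1-g_{ij})\delta_{ij}$ both have the form
\begin{equation}\label{scale}
\theta_k^2\,\Psi\big(z_j,\ z_{j+1},\ y_{ij}/\theta_k,\ y_{i,j+1}/\theta_k\big),
\end{equation}
where $\Psi$ and its first two derivatives are bounded by a constant independent of all parameters, including $\theta_*$.

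\emph{The function $f$.} Where $Y_j\le4$, the set $I=\{i:\|y_{ij}\|\ge\theta_k/64\}$ satisfies $\theta_k^2|I|\le4\theta_*^2$, and $g_{ij}$ vanishes locally for $i\notin I$. So $\sum_ig_{ij}\delta_{ij}$ and its $z$-derivatives are $O(\theta_*^2)$. Since $Y_j$ does not depend on $z$, the first claim holds for small $\theta_*$, which we now fix.

Take a unit direction, and let $v_i$ be its part in $(y_{ij},y_{i,j+1})$. By \eqref{scale}, the first and second derivatives of $\sum_ig_{ij}\delta_{ij}$ in this direction are at most a constant times
\[
\sum_{i\in I}(\theta_k^2+\theta_k\|v_i\|)\lesssim1\qquad\text{and}\qquad\sum_{i\in I}(\theta_k^2+\|v_i\|^2)\lesssim1 .
\]
For every $k\ge1$, the Hessian of $Y_j$ is block diagonal with bounded blocks, so (F3) applies to $\chi(Y_j)$. Hence $\sum_i\omega_{ij}\delta_{ij}$ has value, gradient and Hessian $O(1)$. By (F4), $f$ satisfies the stated bounds.

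\emph{The functions $h_i$.} At position $m$, we have $|I|\le4$ wherever $Y_j\le4$. So $q_t$ and each $\omega_{ij}\beta_{ij}$ have Hessian $O(1)$. Also $\omega_{ij}\delta_{ij}=-\omega_{ij}\beta_{ij}\psi(z_j,z_{j+1})$, and $\|\nabla(\omega_{ij}\beta_{ij})\|^2\lesssim\omega_{ij}\beta_{ij}$ by (F3). Lemma \ref{local} applies with $Q_t=q_t$ and $\alpha=1$.

\emph{The functions $e_{i,\gamma}$.} For $k\le K'$, the term $(1-g_{ij})\delta_{ij}$ has value and gradient $O(\theta_k\beta_{ij})$ and Hessian $O(1)$. For $k\ge1$ this follows from \eqref{scale}. For $k=0$ it follows from the definition, which even gives Hessian $O(\theta_0)$. So the inner sum for block $t$ has value and gradient $O(\theta q_{it})$, and Hessian $O(1)$ by (F4). Since $q_{it}<2$, Lemma \ref{local} applies for this single $i$, with $Q_t=q_{it}$ and $\alpha=\theta$. If $K'=0$, it also applies to the inner sums divided by $\theta$, with $\alpha=1$.
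\end{proof}

\subsection{What One Gradient Reveals}
Fix $t$ and $i$, and put $r_0=\theta_0/1000$. Write $\mathbf e(\cdot)$ for a coordinate vector. For $0\le k\le m$, let $W_k$ be the span of
\begin{itemize}
\item all coordinates of the blocks before $t$;
\item the coordinates $z_j$ and $y_{ij}$ for $j=(t,k')$ with $k'\le k$;
\item the vectors $\mathbf e(z_j)+\theta_{k'}\mathbf e(s_{ij})$ for $j=(t,k')$ with $k'>k$.
\end{itemize}
Thus $W_0\subset\dots\subset W_m$. At a given point, call position $k\ge1$, with $j=(t,k)$,
\[
\textit{tilted}\ \text{ if }\ |s_{ij}-\theta_kz_j|\le\theta_k/100,\qquad
\textit{marked}\ \text{ if }\ \theta_k|z_j|\le2\|y_{ij}\|+\theta_k/100 .
\]
A tilted position is marked. Within distance $r_0$ of $W_k$, all positions after $k$ are tilted.

\begin{lemma}\label{front}
Let $k\le K'$, and let $x$ lie within $r_0$ of $W_m$. Suppose that all positions after $k$ are tilted, and that $\gamma_k=1$ or position $k$ is marked. Then $\nabla f_{i,\gamma}(x)\in W_k$, and this gradient vanishes on the spare coordinates of every marked position.
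\end{lemma}
\begin{proof}
All identities in this proof hold near $x$. The terms of later blocks vanish, as do their $q_{t'}$ and $q_{it'}$. In block $t$ we have $g_{i'j}=0$ for $i'\ne i$ and $Y_j\le1$, so $\omega_{ij}=g_{ij}$. The cutoffs of block $t$ equal $1$, because $q_t\le1$ and $q_{it}<2$. The terms belonging to link $j=(t,k')$ therefore sum to
\begin{equation}\label{link}
\tilde\psi_{ij}-(1-\gamma_{k'})(1-g_{ij})\delta_{ij}.
\end{equation}
The terms before block $t$ depend on that block only through $z_{(t,0)}$, the functions $\beta_{ij}$, and $g_{i,(t,m)}\beta_{i,(t,m)}$.

Consider a marked position $k'$. If $\|y_{ij}\|>\theta_{k'}/32$, then $g_{ij}=1$. Otherwise $|\tilde z_{ij}|\le1/16+1/100+\theta_{k'}^2/32<1/8$ at $x$, so $\beta_{ij}=\delta_{ij}=0$. In both cases $(1-g_{ij})\delta_{ij}=0$ and $g_{ij}\beta_{ij}=\beta_{ij}$. So the loss does not depend on the spare coordinates of this position. Moreover, \eqref{link} equals $\tilde\psi_{ij}$ for all $k'\ge k$. In particular, the link leaving the block is zero.

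A position $k'>k$ now enters only through $\tilde z_{ij}$ and, if $k'=1$, through $z_j+\theta_1\kappa(s_{ij})$. These appear as arguments of $\psi$ or in $\beta_{ij}$. If $|s_{ij}|\le3\theta_{k'}$, they have gradient $\mathbf e(z_j)+\theta_{k'}\mathbf e(s_{ij})$. Otherwise $|z_j|>2.99$, so they exceed $2$ in absolute value and contribute nothing, by (F1).
\end{proof}

\subsection{Three Obstacles}
We give three templates. For each, we show by induction over time that, in an $r_0$-span run, the responses under a node numbered $i$ in layer-$a$ round $t$ lie in the space $W_m$ of $(t,i)$. By (P), the past of a query then consists of responses supported on earlier blocks and responses from under its own layer-$a$ node in round $t$. In particular, the query lies within $r_0$ of $W_m$.

Call the layer-$b$ rounds within round $t$ \emph{inner rounds}. In every template, siblings outside layers $a$ and $b$ have identical losses. The terms $h_i-h_{i+1}$ have mean zero and contribute $O(1/N_a)$ to $\zeta_a'^2$.

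\textbf{1) Dissimilarity in layer $b\ge a$.} Let $K'=T_b/T_a$, with exact gradients and no stragglers. If $b=a$, put all $\gamma_k=1$. Then $\zeta_a'^2\lesssim1/N_a+\theta^2$.

If $b>a$, number the siblings of layer $b$ by $r=1,\dots,N_b$. Sibling $r$ takes $\gamma_k=1$ when $r+k$ is even. The other siblings take the common value in $[-2,0]$ that makes the mean of $\gamma_k$ zero. Since $e_{i,\gamma}$ is linear in $\gamma$, it averages to zero, and $\zeta_b'^2\lesssim\theta^2$.

We claim that the responses of inner round $k$, for $1\le k\le K'$, lie in $W_k$. Those of earlier inner rounds lie in $W_{k-1}$. Each layer-$b$ node has $\gamma_{k'}=1$ for some $k'\in\{k-1,k\}$. By (P) and Lemma \ref{front}, the responses under it stay in $W_{k'}$ throughout inner round $k$. This proves the claim.

\textbf{2) Noise in layer $b\ge a$.} Let $K'=T_b/T_a$ and $\gamma=0$, with no stragglers. One layer-$b$ node receives $q=P_bT_{D+1}/T_b$ responses per inner round. The oracle finds the last block $t'$ on which the gradient is nonzero, if there is one. It adds $\tau\theta_k\xi$ to the spare part of $y_{i,(t',k)}$ for each $1\le k\le K'$. Here $\tau=C_2\sqrt q$, with the constant $C_2$ fixed below. Thus $\sigma'^2\lesssim q\theta^2$.

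We claim that at every query of inner round $k$, position $k$ is marked and all later positions are tilted. Suppose this holds for earlier queries. By Lemma \ref{front}, the true gradients in the past lie in $W_{k-1}$, apart from at most $q$ \emph{current} ones, from this inner round, which lie in $W_k$. Noise affects only spare coordinates. So the positions after $k$ are tilted.

Let $j=(t,k)$. No true gradient in the past has a spare component in level $j$. The linear form $s_{ij}-\theta_kz_j$ vanishes on all responses except the current ones that are nonzero on block $t$. On each of those, it is at most $C_2\theta_k$ in absolute value, because \eqref{link} gives $|\partial_{s_{ij}}f_{i,0}|\lesssim\theta_k$ and $|\partial_{z_j}f_{i,0}|\lesssim1$ at a marked position. Each of them also carries noise of size $\tau\theta_k$ in its own spare coordinate. A linear combination with coefficient vector $\alpha$ on these responses therefore satisfies
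\[
|s_{ij}-\theta_kz_j|\le C_2\theta_k\sqrt q\,\|\alpha\|=\tau\theta_k\|\alpha\|\le\|y_{ij}\| .
\]
Hence $\theta_k|z_j|\le2\|y_{ij}\|$ on the span, and position $k$ is marked at the query. This proves the claim. By Lemma \ref{front}, the response lies in $W_m$.

\textbf{3) Stragglers in layer $b>a$.} Let $K'=0$ and $\theta\le\rho_b$, with exact gradients. In each sibling group of layer $b$, let $\rho_bN_b$ nodes straggle permanently and take $\gamma_0=1-1/\rho_b$. The others take $\gamma_0=1$. Then $\gamma_0$ has mean zero and mean square at most $1/\rho_b$. By linearity and Lemma \ref{bounds}, $\zeta_b'^2\lesssim\theta^2/\rho_b$ and $L'\lesssim1+\theta/\rho_b\lesssim1$. By Lemma \ref{front}, all responses lie in $W_0$.

\subsection{Choice of the Parameters}
In all three templates, no response has a component along $z_n$, so the output has $|z_n|\le r_0$. The global loss is $f$, except in template 1 with $b=a$. There it is $f$ plus the mean of the $e_{i,\gamma}$, whose gradient has norm at most $1/8$ once $\lambda\ge\lambda_0$, for an absolute integer $\lambda_0$. For the index $j$ of (F2), Lemma \ref{bounds} gives
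\[
\partial_{z_j}\bar f+z_j/2\le-1+\tfrac18+\tfrac18+\tfrac12=-\tfrac14 .
\]
So \eqref{large} holds. Also $L'\lesssim1$ and $\Delta'\lesssim mT_a$.

In the three templates, take $\lambda-\lambda_0$ to be, respectively,
\[
\lceil\Lambda_a(\zeta_b^2)\rceil,\qquad\lceil\Lambda_a(\nu_b^2)\rceil,\qquad\lceil\log_2(1/\rho_b)+\Lambda_a(\zeta_b^2)\rceil,
\]
and omit any case in which this is infinite. Then $A_a\theta^2$ is at most $\zeta_b^2$, $\nu_b^2=\sigma^2/q$ and $\rho_b^2\zeta_b^2$, respectively. In the third case also $\theta\le\rho_b$. All conditions of Lemma \ref{reduce} now hold when $\epsilon^2$ is a small constant times $\min\{N_a\zeta_a^2,A_a/m\}$.

Finally, $\min\{\Lambda_a(\zeta_b^2),\Lambda_a(\nu_b^2)\}\le\Lambda_a(\zeta_b^2+\nu_b^2)+\ln2$. So if $M_a$ is finite, some template and some $b$ give $m\lesssim M_a$. If it is infinite, there is nothing to prove. \qed

\section{Proof of Corollary \ref{latency}}
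Put $n=L\Delta/\epsilon^2$, $x=n/T$ and $\bar M=\min\{\lambda_1,\ \min\{K,\ln(1/\rho_2)\}+\lambda_2\}\ge1$. The inequality $\ln(e+uv)\le\ln(e+u)+\ln v$, valid for $u\ge0$ and $v\ge1$, gives
\[
\frac{\bar M}{1+\ln^+(1/x)}\le M_1\le\bar M+1+\ln^+x .
\]
Suppose $\cE\le\epsilon^2$. Theorem \ref{main} and the upper limit on $\epsilon^2$ force $x\lesssim HK$ and $x\lesssim M_1$. Hence $x\lesssim\min\{HK,\bar M\}$.

Conversely, as in Corollary \ref{cor}, we have $\cR\le\rho_1\zeta_1^2+\rho_2\zeta_2^2+\epsilon^2\big(x/(HK)+2x/M_1\big)$. So $\cE\le\epsilon^2$ once $x$ is at most a small constant times $\min\{HK,\bar M\}$. Since $n\ge\lambda_1\ge\bar M$, the least feasible $T$ has order $n/\min\{HK,\bar M\}$. The two stated schedules thus attain the stated latency.

Now take any feasible schedule. If $\lambda_2\ge\min\{K,\ln(1/\rho_2)\}$, then $\bar M\le2H^*$, and so $\mathcal L\gtrsim n\big(t_p+(t_g+t_e)/H^*\big)$. Otherwise $\bar M\le2\min\{K,K^*\}$, and so $\mathcal L\gtrsim n(t_p+t_e+t_g/K^*)$. \qed

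\end{document}
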